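\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{lmodern}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage[margin=1.25in]{geometry}
\usepackage{hyperref}

\DeclareMathOperator{\conv}{co}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\dd}{\,\mathrm{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\begin{document}
\title{When Can the Ability to Learn Be Tested?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when bounded payments can separate, by a fixed margin, a risk-neutral adviser who can learn from one who cannot, whatever either already knows or believes. If the adviser chooses among outcome-contingent offers before experimenting, the critical level of ability, measured by improvement in the Brier score, is exactly the square of the long-run regret per question of the class of models. Every level of ability can therefore be tested if and only if that class is online learnable. With unrestricted models, the required budget grows linearly in the Littlestone dimension.
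\end{abstract}

\newpage

\section{Introduction}

Can an adviser prove that he is able to find something out? An accurate forecast is no proof, since he may have known the answer all along. An improving forecast is no proof either, since he may have held back what he knew. \citet{wz} propose treating the ability to acquire information as the mark of an expert. Under a condition that requires a gap in the set of possible models, they construct a contract that all experts accept and that a charlatan rejects under \emph{some} belief. They also show that no contract achieves \emph{strong screening}, which asks that the charlatan reject under \emph{every} belief. Acceptance therefore never establishes that an adviser can learn. This paper determines when strong screening becomes possible if the adviser can be paid to withdraw, and how much it costs.

A principal, Alice, presents Bob with a menu. Some offers on it certify him as an expert, and the others are buyouts. Payments under both kinds may depend on the outcome, and Bob chooses before he can experiment. He is an expert if, at bounded cost, he can improve his expected Brier score on some relevant question by at least $a$. He is a charlatan if he cannot improve it on any relevant question by more than $b<a$. Alice knows neither his beliefs, nor his experiments, nor which question he can investigate. She wants every expert to choose certification and every charlatan to prefer a buyout by a fixed margin.

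The obstacle is that an expert who has run his only experiment is a charlatan with better beliefs. Alice must pay such a charlatan, on average, more than she pays the expert. But he could have been an expert with those better beliefs, in which case a still better informed charlatan must be paid still more. The required payment rises for as long as there is something left to learn.

Our main result, Theorem~\ref{thm:main}, shows that this is the only obstacle and measures it. Let $\rho$ be the long-run regret per question that an ignorant forecaster must suffer relative to the best model. Bounded payments cannot strongly screen if $a<\rho^2$, and they can if $a-b>\rho^2$. Against charlatans who cannot learn, the critical ability is thus exactly $\rho^2$. The menu has a simple form. Bob first trades on what he already knows in a subsidized market. To be certified, he must then buy an option to revise one of the market's prices. The market has already paid for most of his knowledge, so the option is worth its fee only if he can learn.

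Two further results concern the cost. When models are unrestricted and $b\le 1/8$, Theorem~\ref{thm:ldim} shows that the least budget is within a universal factor of $(d+K)/(a-b)$, where $d$ is the Littlestone dimension and $K$ bounds the expert's cost. With finitely many outcomes, strong screening is therefore always possible. For threshold questions about a real number, or questions about the dates of an infinite sequence, it is impossible unless the models are restricted. Theorem~\ref{thm:rent} allows arbitrary sets of experts and charlatans and, for finitely many outcomes and a given limit on stakes, gives the exact least information rent.

\subsection{Related Literature}

The literature on testing strategic forecasters mostly asks whether a forecaster \emph{knows} the distribution of outcomes. Its negative results rest on the minimax theorem or related arguments \citep{fv,os07,os11}, and the positive results closest to this paper restrict the possible distributions \citep{assw,bblr,pomatto}. There, deterring a charlatan means making him fail under some distribution. \citet{wz} keep that criterion for their positive result and introduce the stronger one studied here. \citet{dps} and \citet{zou} design optimal mechanisms for advisers who learn, given a prior over a parametric family of types.

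\citet{cl} show how to elicit, as a strict best response, both a forecaster's belief and the information he expects to receive. The idea of revealing anticipated information through a choice among menus is central to their work. We require a margin that is uniform over types, because Bob may value the certificate itself, and this requirement is what produces the threshold. \citet{lhsw} and \citet{cy} design bounded scoring rules that maximize the worst-case value of information, which is the quantity in our inequality \eqref{eq:gap}. They establish optimality properties of the quadratic rule, on which our option is based.

Our tools come from online learning and the geometry of Banach spaces. We use the sequential complexity of \citet{rst}, the dimension of \citet{littlestone}, and the sharp bound relating the two due to \citet{alon}. Constructing convex functions from martingale inequalities goes back to \citet{enflo} and \citet{pisier}, and \citet{gr} identify, in terms of separated trees, the scale at which a bounded uniformly convex function exists. \citet{sst}, \citet{frs}, and \citet{gsj} use this method to turn regret bounds into potentials and regularizers, and \citet{cv} connect regularizers to prediction markets. Lemma~\ref{lem:market} is a version of that construction with the sharp constant that the threshold requires. The duality in Theorem~\ref{thm:rent} follows the approach of \citet{rochet} and \citet{rahman}.

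\section{Model and Results}

Let $\Omega$ be a measurable space of outcomes, $T$ a nonempty set of probability distributions on $\Omega$, called \emph{models}, and $\X$ a nonempty family of events, called \emph{questions}. We identify a question with its indicator function and write $\nu(z)$ for the expectation of $z$ under $\nu$. Let $D\coloneqq\conv(T)$.

Bob is risk neutral. His private \emph{type} $\theta$ consists of a finitely supported prior over $T$ and a set of experiments, each with a nonnegative cost. An experiment has finitely many signals, and its signal is independent of the outcome given the model.\footnote{Finiteness avoids questions of measurability. Our lower bounds remain true when more types are admitted, and the menu in Theorem~\ref{thm:main} works unchanged for general priors and experiments.} The uninformative experiment is always available and free. The prior induces a belief $\mu\in D$ about the outcome, and an experiment induces a finitely supported distribution $\pi$ of posterior beliefs in $D$ with mean $\mu$. Conversely, every such $\pi$ is induced by some prior and experiment.\footnote{Write each posterior as the mean of a finitely supported $Q^s$ on $T$. Take the prior $Q=\sum_s\pi_sQ^s$, and let signal $s$ have probability $\pi_sQ^s(\tau)/Q(\tau)$ under $\tau$.} The experiment lowers Bob's expected Brier loss on question $x$ by
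\[
\Var_\pi(x)\coloneqq\int\big(\nu(x)-\mu(x)\big)^2\dd\pi(\nu).
\]

Fix $0\le b<a\le1/4$ and $K\in[0,\infty)$. A type is an \emph{expert} if some experiment costing at most $K$ has $\Var_\pi(x)\ge a$ for some $x\in\X$. A type is a \emph{charlatan} if all of his experiments have $\Var_\pi(x)\le b$ for all $x\in\X$. In particular, a \emph{non-learner}, who has only the uninformative experiment, is a charlatan however much he knows.

A \emph{contract} $G$ is a nonempty, uniformly bounded set of measurable payment functions $z\colon\Omega\to\mathbb R$. Under $G$, Bob privately runs one experiment, selects $z\in G$, and is paid $z(\omega)$. His value is
\[
h_\theta(G)\coloneqq\sup_{(\pi,c)}\Big\{\int v_G\dd\pi-c\Big\},\qquad\text{where}\quad v_G(\nu)\coloneqq\sup_{z\in G}\nu(z)
\]
and $(\pi,c)$ ranges over his experiments and their costs. An \emph{offer} $o$ is a lottery over contracts, drawn before Bob experiments, and $h_\theta(o)$ is the expectation of $h_\theta(G)$. We write $h_\nu$ for the value of a non-learner with belief $\nu$. Because $v_G$ is convex, a type whose only additional experiment is a free $\pi$ has $h_\theta=\int h_\nu\dd\pi(\nu)\ge h_\mu$.

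A \emph{menu} consists of a nonempty set of \emph{certified offers} and a nonempty set of \emph{buyouts}, from which Bob picks one offer. Let $A(\theta)$ and $B(\theta)$ be the suprema of $h_\theta$ over certified offers and over buyouts, respectively.

\begin{definition}
A menu \emph{strongly screens} if $A(\theta)\ge B(\theta)$ for every expert and $B(\theta)\ge A(\theta)+1$ for every charlatan.
\end{definition}

The unit of money is thus a bound on Bob's private benefit from being certified. Without such a benefit, Alice could pay nothing and simply ask him. The contracts of \citet{wz} correspond to menus with one certified contract and a buyout of zero.

A menu is \emph{bounded} if a single constant bounds all of its payments. It has \emph{budget} $L$ if it is bounded and $0\le\tau(z)\le L$ for every model $\tau$ and every payment function $z$ on the menu. When $T$ contains all point masses, this says that every realized payment lies in $[0,L]$. Any bounded menu has a finite budget once a constant is added to all payments. Let $L^*\in[0,\infty]$ be the infimum of the budgets of menus that strongly screen.

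Finally, let $\xi_1,\xi_2,\ldots$ be independent fair signs. A \emph{tree} is a sequence of questions in which $x_t$ may depend on $\xi_1,\ldots,\xi_{t-1}$. Define
\[
R_n\coloneqq\sup_{\text{trees}}\E\sup_{\tau\in T}\sum_{t=1}^n\xi_t\,\tau(x_t),\qquad
\rho\coloneqq\inf_{n\ge1}\frac{R_n}{n},
\]
and let $m(\varepsilon)$ be the least $n\ge1$ with $R_n\le\varepsilon n$, or $\infty$ if there is none. The sequence $R_n$ is nonnegative and subadditive, so $\rho=\lim R_n/n$. The number $R_n$ is the sequential Rademacher complexity of $T$ \citep{rst}. It is the least regret, in absolute loss and relative to the best model, that a forecaster can guarantee over $n$ questions whose answers an adversary announces one at a time.\footnote{If the forecasts are $p_t$ and the answers are coded as $\xi_t=\pm1$, regret is $\sup_\tau\sum_t\xi_t(\tau(x_t)-p_t)$. At each step of the backward induction, the best forecast equalizes the two continuation values, which gives $R_n$. Our proofs use only the formula.} Thus $m(\varepsilon)$ is the time an ignorant forecaster needs to come within $\varepsilon$ of the best model, and $T$ is \emph{online learnable} if $\rho=0$.

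\subsection{Limits of Strong Screening}

Fix a menu with budget $L$ that strongly screens, and let $U(\nu)$ be the value $B$ of a non-learner with belief $\nu$. The function $U\colon D\to[0,L]$ is convex. Suppose that $\pi$ has mean $\mu$ and that $\Var_\pi(x)\ge a$ for some question $x$. The type $\theta$ who can run $\pi$ for free is an expert, so $U(\mu)\le B(\theta)\le A(\theta)$. Every certified offer $o$ satisfies $h_\nu(o)\le U(\nu)-1$ for all $\nu$, and $h_\theta(o)=\int h_\nu(o)\dd\pi(\nu)$. Therefore
\begin{equation}\label{eq:gap}
\int U\dd\pi-U(\mu)\ge1 .
\end{equation}

This explains our two departures from \citet{wz}. First, $U$ cannot be constant, so buyouts must depend on the outcome. Second, information is worth at most $\delta L$ to a type whose prior puts probability $1-\delta$ on one model. No finite budget can therefore accommodate experts with arbitrary nondegenerate priors, and an expert must have something to learn.

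\begin{proposition}\label{prop:lower}
If a menu with budget $L$ strongly screens, then $L\ge R_n/\sqrt a-n$ for every $n\ge1$.
\end{proposition}

\begin{proof}
Take $\mu^+,\mu^-\in D$ with midpoint $\mu$ and a question $x$, and let $\delta=(\mu^+(x)-\mu^-(x))/2$. We claim that
\begin{equation}\label{eq:split}
\tfrac12U(\mu^+)+\tfrac12U(\mu^-)-U(\mu)\ge\delta/\sqrt a-1 .
\end{equation}
If $\delta<\sqrt a$, this follows from convexity. Otherwise let $k=\lfloor\delta/\sqrt a\rfloor$ and $\nu_j=\mu+(j/k)(\mu^+-\mu)$ for $|j|\le k$. For $|j|<k$, the even split of $\nu_j$ into $\nu_{j-1}$ and $\nu_{j+1}$ has variance $(\delta/k)^2\ge a$ on $x$. By \eqref{eq:gap}, the sequence $U(\nu_j)-j^2$ is convex. The left side of \eqref{eq:split} is therefore at least $k^2\ge k$, which proves the claim.

Now fix a tree and assign a model $\tau_\xi$ to each $\xi\in\{-1,1\}^n$. Let $\mu_t=\E[\tau_\xi\mid\xi_1,\ldots,\xi_t]\in D$. Given the first $t-1$ signs, $\mu_{t-1}$ is the midpoint of the two values of $\mu_t$, and the corresponding $\delta$ for question $x_t$ is $\E[\xi_t\tau_\xi(x_t)\mid\xi_1,\ldots,\xi_{t-1}]$. Taking expectations in \eqref{eq:split} and summing gives
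\[
L\ge\E U(\mu_n)-U(\mu_0)\ge\frac1{\sqrt a}\,\E\sum_{t=1}^n\xi_t\tau_\xi(x_t)-n .
\]
Take the supremum over assignments and trees.
\end{proof}

The beliefs in this proof can all be obtained by Bayesian updating from the single prior $\mu_0$. The bound thus does not depend on charlatans who are mistaken. It is enough that Alice does not know how much they know.

\subsection{Regret and Strong Screening}

\begin{theorem}\label{thm:main}
For any outcomes, models, and questions, the following hold.
\begin{enumerate}[label={(\roman*)},itemsep=1pt,topsep=3pt]
\item If $a<\rho^2$, no bounded menu strongly screens.
\item If $a-b>\rho^2$, some bounded menu strongly screens.
\item The least budget satisfies
\[
m\big(2\sqrt a\big)-1\;\le\;L^*\;\le\;116\,m\Big(\tfrac12\sqrt{a-b}\Big)+\frac{6(1+K)}{a-b}.
\]
\end{enumerate}
In particular, the critical ability when $b=0$ is $\rho^2$, and bounded menus strongly screen for all $0\le b<a\le1/4$ if and only if $T$ is online learnable.
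\end{theorem}

The main step is to build a market with a bounded subsidy. After any position $z$ that Bob may take, the market quotes a price $p$ on each question, and a belief far from $p$ leaves him with a profitable further trade.

\begin{lemma}\label{lem:market}
Suppose $0<\varepsilon<\kappa$ and $R_n\le\varepsilon n$, and let $M=12\kappa^3n/(\kappa-\varepsilon)$. There is a contract $Z$ with the following properties.
\begin{enumerate}[label={(\roman*)},itemsep=1pt,topsep=3pt]
\item $0\le\tau(z)\le M$ for all $z\in Z$ and $\tau\in T$.
\item For each $z\in Z$ and $x\in\X$ there is $p=p(z,x)\in[0,1]$ such that
\begin{equation}\label{eq:market}
v_Z(\nu)\ge\nu(z)+\big(\nu(x)-p\big)^2-\kappa^2\qquad\text{for every }\nu\in D.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
For a bounded measurable $y$, let $\osc_T(y)=\sup_\tau\tau(y)-\inf_\tau\tau(y)$ and $\osc_\Omega(y)=\sup_\omega y(\omega)-\inf_\omega y(\omega)$. Set $\eta=(\kappa-\varepsilon)/(3\varepsilon)$ and
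\[
\|y\|=\osc_T(y)+\varepsilon\osc_\Omega(y),\qquad N(y)=\sup_{\tau\in T}\tau(y)+\eta\|y\|.
\]
The functional $N$ is sublinear.

\emph{Step 1: stopped sums.} For a tree, write $S_t=\sum_{i\le t}\xi_ix_i$. Reversing all signs turns a tree into another tree, so $\E\osc_T(S_n)\le2R_n$. Also $\osc_\Omega(S_n)\le n$. Hence
\[
\E N(S_n)\le(1+3\eta)\varepsilon n=\kappa n .
\]
Since $N$ is convex, $N(S_t)$ is a submartingale, and the same bound holds at any stopping time that is at most $n$.

Now let $\sigma$ be any bounded stopping time of the signs, and cut $S_\sigma$ into blocks of $n$ dates. The block that starts after date $jn$ is zero unless $\sigma>jn$. On that event, and given the first $jn$ signs, it is a stopped sum of the kind just considered. By subadditivity,
\begin{equation}\label{eq:stopped}
\E N(S_\sigma)\le\kappa n\sum_{j\ge0}\Pr(\sigma>jn)=\kappa n\,\E\lceil\sigma/n\rceil\le\kappa\,\E\sigma+\kappa n .
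\end{equation}

\emph{Step 2: the cost function.} Let $Y$ be the set of finite integer combinations of questions. For $y\in Y$, define
\[
\Phi(y)=\sup\E\big[N(y+S_\sigma)-\kappa\sigma\big],
\]
where the supremum is over trees and bounded stopping times. The choice $\sigma=0$, subadditivity, and \eqref{eq:stopped} give
\begin{equation}\label{eq:phi}
N(y)\le\Phi(y)\le N(y)+\kappa n .
\end{equation}
One may begin with a question $x$ and then continue almost optimally from $y+x$ or $y-x$. Thus $\Phi(y)\ge\frac12\Phi(y+x)+\frac12\Phi(y-x)-\kappa$ for every $y\in Y$. It follows that the sequence $k\mapsto\Phi(y+kx)-\kappa k^2$ is concave on $\mathbb Z$. So there is a real number $q$, depending on $y$ and $x$, with
\begin{equation}\label{eq:smooth}
\Phi(y+kx)\le\Phi(y)+qk+\kappa k^2\qquad\text{for all }k\in\mathbb Z.
\end{equation}

\emph{Step 3: the contract.} Let $z_y=M+4\kappa\,(y-\Phi(y))$ and
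\[
Z=\{z_y\colon y\in Y,\ \|y\|\le\kappa n/\eta\}.
\]
By \eqref{eq:phi}, every $\nu\in D$ and $y\in Y$ satisfy
\begin{equation}\label{eq:range}
-(1+\eta)\|y\|-\kappa n\le\nu(y)-\Phi(y)\le-\eta\|y\| .
\end{equation}
If $\|y\|\le\kappa n/\eta$, the left side is at least $-\kappa n(2+1/\eta)$. Since $2+1/\eta=(2\kappa+\varepsilon)/(\kappa-\varepsilon)\le3\kappa/(\kappa-\varepsilon)$, part (i) follows. The set $Z$ is uniformly bounded because
\[
|y(\omega)-\Phi(y)|\le\osc_\Omega(y)+\eta\|y\|+\kappa n\qquad\text{and}\qquad\osc_\Omega(y)\le\|y\|/\varepsilon.
\]
If $\|y\|>\kappa n/\eta$, then \eqref{eq:range} gives $\nu(z_y)<\nu(z_0)$, and $z_0\in Z$. Therefore $v_Z(\nu)\ge\nu(z_y)$ for \emph{all} $y\in Y$.

Fix $z_y\in Z$ and $x\in\X$, and take $q$ from \eqref{eq:smooth}. Given $\nu\in D$, put $\Delta=\nu(x)-q$ and let $k$ be an integer nearest to $\Delta/(2\kappa)$. Then
\begin{align*}
v_Z(\nu)-\nu(z_y)&\ge\nu(z_{y+kx})-\nu(z_y)\ge4\kappa k\Delta-4\kappa^2k^2\\
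&=\Delta^2-(\Delta-2\kappa k)^2\ge\Delta^2-\kappa^2 .
\end{align*}
Let $p$ be the point of $[0,1]$ nearest to $q$. Since $\nu(x)\in[0,1]$, we have $|\nu(x)-p|\le|\Delta|$, which proves part (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:lower}, $L^*\ge n(\rho/\sqrt a-1)$ for every $n$, which proves part (i). If $1\le n<m(2\sqrt a)$, then $R_n>2\sqrt a\,n$, and the same proposition gives $L^*\ge n$. This is the lower bound in part (iii).

Write $g=a-b$. Suppose that $0<\varepsilon<\kappa<\sqrt g$ and $R_n\le\varepsilon n$. Take $Z$ and $M$ from Lemma~\ref{lem:market}, and set
\[
s=1+M,\qquad\lambda=\frac{1+K/s}{g-\kappa^2},\qquad f=1+\lambda(b+\kappa^2).
\]
For each $z\in Z$, the menu contains a buyout that pays $\lambda z$. For each $z\in Z$ and $x\in\X$, it contains the following certified offer, in which $p=p(z,x)$. With probability $1-1/s$, Bob is paid $\lambda z-f$. With probability $1/s$, he chooses a revised forecast $r\in[0,1]$ and is paid
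\[
\lambda z-f+s\lambda\big[(x-p)^2-(x-r)^2\big].
\]

Information is useless under a buyout, so every type with belief $\mu$ has $B(\theta)=\lambda v_Z(\mu)$. At posterior $\nu$, the best revision is $r=\nu(x)$, and the bracket then has expectation $(\nu(x)-p)^2$. Its average under an experiment $\pi$ is $(\mu(x)-p)^2+\Var_\pi(x)$. By \eqref{eq:market}, a charlatan's value from any certified offer is at most
\[
\lambda\big[\mu(z)+(\mu(x)-p)^2+b\big]-f\le\lambda\big[v_Z(\mu)+\kappa^2+b\big]-f=B(\theta)-1 .
\]
An expert can name a question on which his experiment has variance at least $a$, and run that experiment only when he is invited to revise. Taking the supremum over $z$ gives
\[
A(\theta)\ge\lambda\big[v_Z(\mu)+a\big]-f-K/s=B(\theta)+\lambda(g-\kappa^2)-1-K/s=B(\theta).
\]
The menu is bounded and strongly screens.\footnote{A slightly larger $\lambda$, with $f$ adjusted accordingly, makes the expert's preference strict as well.}

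Under every model, each payment function has expectation in $[-f-s\lambda,\ \lambda M+s\lambda]$. Since $1\le\lambda(g-\kappa^2)$, we have $f\le\lambda a\le\lambda$, so this interval has length at most $3s\lambda$. Adding a constant to all payments yields
\begin{equation}\label{eq:budget}
L^*\le\frac{3(1+M+K)}{g-\kappa^2}.
\end{equation}

If $g>\rho^2$, we may take $\rho<\varepsilon<\kappa<\sqrt g$ and $n=m(\varepsilon)<\infty$, which proves part (ii). For the upper bound in part (iii), we may assume that $n=m(\sqrt g/2)$ is finite. Take $\varepsilon=\sqrt g/2$ and $\kappa=2\sqrt g/3$. Then $M=64gn/3$ and $g-\kappa^2=5g/9$, so \eqref{eq:budget} reads $L^*\le115.2\,n+5.4(1+K)/g$.
\end{proof}

The option to revise has two sources of value: what Bob can learn, and how far he already disagrees with the price $p$. A buyout lets him collect all but $\kappa^2$ of the second without paying the fee, and $\kappa$ can be taken arbitrarily close to $\rho$. If Alice knew Bob's belief $\mu$, she could omit the market, quote $p=\mu(x)$, and get by with a budget of $3(1+K)/(a-b)$ for every $T$. Regret enters only because Bob's knowledge is private.

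The condition in part (ii) cannot be weakened, even when $b>0$. Let $\Omega=\{0,1\}^{\mathbb N}$, with one question $\{\omega_t=1\}$ for each date. Let $T$ consist of the sequences of independent coins whose biases all lie within $\beta$ of some common number in $[0,1]$, where $\beta+\sqrt b\le1/2$. Then $\beta n\le R_n\le\beta n+\sqrt n$, so $\rho=\beta$. Suppose that $a\le b+\beta^2$. Draw fair signs $\xi_0,\ldots,\xi_n$, and give coin $t$ the bias $\frac12+\sqrt b\,\xi_0+\beta\xi_t$, omitting the last term for $t>n$. The type $\theta_t$ who knows $\xi_1,\ldots,\xi_t$ and can learn $\xi_0$ for free is a charlatan. The type $\theta_t'$ who knows the same signs and can learn both $\xi_0$ and $\xi_{t+1}$ for free is an expert. His value $h_{\theta'_t}$ is the average of $h_{\theta_{t+1}}$ over $\xi_{t+1}$. Under strong screening,
\[
B(\theta_t)\le B(\theta'_t)\le A(\theta'_t)\le\E\big[B(\theta_{t+1})\mid\xi_1,\ldots,\xi_t\big]-1 .
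\]
The budget is thus at least $n$ for every $n$. In this example, a bounded menu strongly screens if and only if $a-b>\rho^2$.

\subsection{Unrestricted Models and Unrestricted Questions}

A tree of depth $k$ is \emph{shattered} if for every $\xi\in\{-1,1\}^k$ there is an outcome $\omega_\xi$ that belongs to $x_t$ exactly when $\xi_t=1$, for each $t\le k$. The \emph{Littlestone dimension} $d$ is the supremum of the depths of shattered trees. It is the greatest number of questions that can be asked in succession so that, whatever the earlier answers, the next answer is still open.

\begin{theorem}\label{thm:ldim}
Suppose that $T$ contains every point mass and that $d\ge1$. A bounded menu strongly screens if and only if $d<\infty$. If $b\le1/8$, then
\[
\frac1{10}\cdot\frac{d+K}{a-b}\;\le\;L^*\;\le\;C\cdot\frac{d+K}{a-b},
\]
where $C$ is a universal constant. The upper bound holds for every $b<a$.
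\end{theorem}

\begin{proof}
Let $g=a-b$. The supremum over models in $R_n$ is now a supremum over outcomes. \citet{alon} prove that the sequential Rademacher complexity of any binary class of Littlestone dimension $d$ is at most $C_0\sqrt{dn}$, where $C_0$ is universal. Applied to the functions $x\mapsto x(\omega)$, this gives $m(\sqrt g/2)\le\lceil4C_0^2d/g\rceil$. The upper bound follows from Theorem~\ref{thm:main}.

For the lower bound, fix a menu with budget $L$ that strongly screens and a shattered tree of depth $k\ge1$. Consider a node with question $x$. Let $\mu$ be uniform on the outcomes $\omega_\xi$ below that node, and let $\mu^+$ and $\mu^-$ be the corresponding beliefs at its two children. Thus $\mu^+(x)=1$ and $\mu^-(x)=0$. For $r\in[0,1/4]$, let $\pi_r$ put probability $2r$ on each of $\mu^\pm$ and probability $1-4r$ on $\mu$. This is the experiment that reveals the answer to $x$ with probability $4r$, under a uniform prior over the point masses. Its variance is $r$ on $x$ and at most $r$ on every question. Let $\theta_r$ be the type who can run $\pi_r$ for free. Then $\theta_a$ is an expert and $\theta_b$ is a charlatan.

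Put $\gamma=4g/(1-4b)\in(0,1]$ and $\overline U=\frac12U(\mu^+)+\frac12U(\mu^-)$. Since $\pi_a=(1-\gamma)\pi_b+\gamma\pi_{1/4}$,
\[
h_{\theta_a}=(1-\gamma)h_{\theta_b}+\tfrac\gamma2h_{\mu^+}+\tfrac\gamma2h_{\mu^-}\ge h_{\theta_b}.
\]
All three types in this mixture are charlatans. Hence
\[
B(\theta_b)\le B(\theta_a)\le A(\theta_a)\le(1-\gamma)B(\theta_b)+\gamma\overline U-1 .
\]
It follows that $\overline U\ge B(\theta_b)+1/\gamma\ge U(\mu)+1/\gamma$. This holds at every node, so
\begin{equation}\label{eq:depth}
L\ge\frac k\gamma=\frac{(1-4b)k}{4g}.
\end{equation}
In particular $d$ is finite, and $L\ge d/(8g)$ when $b\le1/8$.

Next, at the root, consider the expert who can run $\pi_b$ for free and $\pi_a$ at cost $K$. For every contract $G$ on the menu, $v_G(\mu)\ge\frac12v_G(\mu^+)$ and $v_G(\mu^-)\le L$. Therefore
\[
\int v_G\dd\pi_a-\int v_G\dd\pi_b=4g\Big[\tfrac12v_G(\mu^+)+\tfrac12v_G(\mu^-)-v_G(\mu)\Big]\le2gL .
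\]
If $2gL\le K$, this expert would value every offer exactly as the charlatan $\theta_b$ does, contradicting strong screening. So $L>K/(2g)$. Averaging the two bounds with weights $4/5$ and $1/5$ gives $L\ge(d+K)/(10g)$.
\end{proof}

If $\Omega$ is finite, then $d\le\log_2|\Omega|$, with $d=\lfloor\log_2|\Omega|\rfloor$ when every event is a question. A menu that works for unrestricted models also works for any $T$. In the finite environment of \citet{wz}, a budget of order $(\log|\Omega|+K)/(a-b)$ therefore always suffices. By contrast, $d=\infty$ when the outcome is a real number and the questions ask whether it exceeds a threshold. The same holds when the outcome is an infinite binary sequence with one question for each date. With unrestricted models, Alice then cannot separate non-learners even from the experts who can fully resolve a question they regard as a toss-up.

Alice may instead restrict the models and count learning about any event as expertise.

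\begin{proposition}\label{prop:events}
Suppose that every event is a question. Bounded menus strongly screen for all $0\le b<a\le1/4$ if and only if $T$ is uniformly countably additive, that is, $\sup_{\tau\in T}\tau(F_j)\to0$ whenever the events $F_j$ decrease to the empty set.
\end{proposition}

\begin{proof}
By Theorem~\ref{thm:main}, it suffices to show that the condition is equivalent to $\rho=0$. Suppose it holds. By a theorem of \citet{bds}, there is a probability measure $P$ with the following property: for each $\eta>0$ there is $\delta>0$ such that $P(F)\le\delta$ implies $\sup_\tau\tau(F)\le\eta$. For any tree, the sum $S_n=\sum_{t\le n}\xi_tx_t$ satisfies $\E S_n(\omega)^2\le n$ at every $\omega$. By Markov's inequality, applied twice, $P(S_n>\eta n)\le\delta$ except on a set of signs of probability at most $1/(\delta\eta^2n)$. Since $S_n\le n$, it follows that $R_n\le2\eta n+1/(\delta\eta^2)$. As $\eta$ is arbitrary, $\rho=0$.

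If the condition fails, there are $\eta>0$ and events $F_j\downarrow\emptyset$ with $\sup_\tau\tau(F_j)>\eta$ for all $j$. After passing to a subsequence, we can choose models with $\tau_k(F_k)>\eta$ and $\tau_k(F_{k+1})<\eta/2$. Then $\tau_k(F_j)>\eta$ for $k\ge j$ and $\tau_k(F_j)<\eta/2$ for $k<j$. Let the signs select $k\in\{1,\ldots,2^n\}$ by bisection, with $+1$ selecting the upper half. At each node, ask $F_j$, where $j$ is the first index in the upper half. Then $\E\,\xi_t\tau_k(x_t)\ge\eta/4$ for each $t$, so $\rho\ge\eta/4$.
\end{proof}

\subsection{The Least Rent}

We now drop the Brier score as the measure of ability. Let $\Omega$ be finite, and let the experts and the charlatans be any two disjoint nonempty sets of types, with union $\Theta$. Fix a finite limit $\Lambda>0$ on \emph{stakes}: in each contract $G$, the numbers $\tau(z)$ with $\tau\in T$ and $z\in G$ must lie in some interval of length $\Lambda$. Write $W=\max\{A,B\}$ for Bob's payoff. The \emph{rent} of a bounded menu is $\sup_\Theta W-\inf_\Theta W$. It is the highest payoff that Alice concedes when she adds just enough money for every type to participate.

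For $\theta\in\Theta$ and a finitely supported distribution $\ell$ on $\Theta$, define
\[
\Gamma(\theta,\ell)\coloneqq\sup_G\Big\{h_\theta(G)-\sum_{\theta'}\ell(\theta')h_{\theta'}(G)\Big\}\in[0,\Lambda],
\]
where $G$ respects the limit on stakes. This is the compensation Bob needs for having his type replaced by a draw from $\ell$. It is zero, for instance, if he is told the result of his only experiment and then loses it, or if he keeps his belief and gains an experiment.

A \emph{career} is a random sequence $\theta_0,\ldots,\theta_n$ in $\Theta$ with a fixed start and finitely many realizations. Let $\ell_t$ be the distribution of $\theta_{t+1}$ given $\theta_0,\ldots,\theta_t$. Let $e(\theta,\theta')$ equal one if $\theta$ is an expert and $\theta'$ is a charlatan, and zero otherwise. Define
\[
H(\theta)\coloneqq\sup_{\text{careers from }\theta}\E\sum_{t=0}^{n-1}\big[e(\theta_t,\theta_{t+1})-\Gamma(\theta_t,\ell_t)\big],\qquad H^*\coloneqq\sup_\Theta H.
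\]
Thus $H^*$ is the greatest expected number of times that Bob can pass from expert to charlatan, net of compensation.

\begin{theorem}\label{thm:rent}
Let $\Omega$ be finite. A bounded menu with stakes at most $\Lambda$ strongly screens if and only if $H^*<\infty$. In that case the least rent is exactly $H^*$, and it is attained by a menu that gives each type the payoff $H^*-H(\theta)$.
\end{theorem}

\begin{proof}
Fix such a menu. Every offer satisfies $h_\theta(o)\le\sum\ell(\theta')h_{\theta'}(o)+\Gamma(\theta,\ell)$. Take the supremum over certified offers if $\theta$ is an expert, and over buyouts if he is a charlatan. In both cases,
\begin{equation}\label{eq:bellman}
W(\theta)\le\sum_{\theta'}\ell(\theta')\big[W(\theta')-e(\theta,\theta')\big]+\Gamma(\theta,\ell).
\end{equation}
Summing along a career shows that its value is at most $\E W(\theta_n)-W(\theta_0)$. The rent is therefore at least $H^*$.

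Conversely, suppose that $H^*<\infty$, and set $W=H^*-H\in[0,H^*]$. A career may begin with a draw from $\ell$ and then continue almost optimally, with shorter continuations padded by repeating their last type at no cost. So $W$ satisfies \eqref{eq:bellman}.

View models as vectors in $\mathbb R^\Omega$. Let $\mathcal G$ be the family of nonempty closed subsets of the compact set $\{z\in\operatorname{span}(T)\colon0\le\tau(z)\le\Lambda\text{ for all }\tau\in T\}$. It is compact in the Hausdorff metric, and each $h_\theta$ is continuous on it. Every contract with stakes at most $\Lambda$ has the same values as a member of $\mathcal G$, up to a constant: subtract the constant, project orthogonally onto $\operatorname{span}(T)$, and take the closure.

Fix $\theta$, and for each $\theta'\in\Theta$ define on $\mathcal G$ the continuous function
\[
\psi_{\theta'}(G)=h_\theta(G)-h_{\theta'}(G)+W(\theta')-e(\theta,\theta')-W(\theta).
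\]
By \eqref{eq:bellman}, every finite convex combination of these functions has a nonnegative maximum. By the minimax theorem, any finitely many of them have nonnegative expectations under a common lottery on $\mathcal G$. The set of lotteries is weakly compact, so one lottery works for all $\theta'$. Add a constant to its payments to obtain an offer $o_\theta$ with $h_\theta(o_\theta)=W(\theta)$. Then
\[
h_{\theta'}(o_\theta)\le W(\theta')-e(\theta,\theta')\qquad\text{for every }\theta'\in\Theta.
\]
Let $o_\theta$ be certified when $\theta$ is an expert and a buyout otherwise. This menu is bounded. Every expert has $A=W\ge B$, and every charlatan has $B=W\ge A+1$. Its rent is at most $H^*$, and hence equal to $H^*$.
\end{proof}

For an example, take the pilot study of \citet{wz}. There are two models, and the study, which we take to be free, points to the true one with probability $3/4$. Describe a belief by the probability $q$ of the first model, and let $q_j=3^j/(1+3^j)$. Let the experts be the types who have the study and a prior $q_j$ with $|j|<k$. Let the charlatans be the non-learners with a prior $q_j$ with $|j|\le k$. The function
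\[
\varphi(q)=2(2q-1)\log_3\frac q{1-q}
\]
is convex. One study raises its expectation by exactly one, because $j$ moves toward the true model by $1/2$ on average. Offer the tangents to $\varphi$ at the points $q_j$, $|j|\le k$, as buyouts, and certify the contract that consists of all these tangents less one. For large enough $\Lambda$, this menu is admissible and strongly screens, with rent
\[
\varphi(q_k)=2k\,\frac{3^k-1}{3^k+1}.
\]
No menu does better. Consider the career that starts at $q_0$ and alternately reveals the study's result and restores the study, until the belief reaches $q_{\pm k}$. It needs no compensation, and the values of its truncations converge to $\varphi(q_k)$ by optional stopping. The rent for verifying that Bob can run one study thus equals the expected number of studies in Wald's sequential test.\footnote{For the relation between sequential sampling and such functions of beliefs, see \citet{ms}.}

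\subsection{Discussion}

\paragraph{Other mechanisms.} The impossibility in Theorem~\ref{thm:main} is not specific to menus. Let Alice use any mechanism with payments in $[0,L]$, in which certification may depend on the outcome and on any number of reports. Suppose that Bob privately values the certificate at $u\in\{0,1\}$. Suppose also that, under optimal play, every expert is certified with probability at least $\alpha_1$ and every non-learner with probability at most $\alpha_0<\alpha_1$. Let $U_u$ be a non-learner's value. An expert with a free experiment $\pi$ and $u=0$ is paid at least $U_0(\mu)$ on average. A non-learner with belief $\nu$ can behave as that expert would after reaching the posterior $\nu$, so $\int U_1\dd\pi\ge U_0(\mu)+\alpha_1$. Also $U_1\le U_0+\alpha_0$. The convex function $U_0/(\alpha_1-\alpha_0)$ therefore satisfies \eqref{eq:gap}, and Proposition~\ref{prop:lower} holds with $L/(\alpha_1-\alpha_0)$ in place of $L$. When $a<\rho^2$, no such mechanism separates the two groups' certification rates by any fixed amount.

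\paragraph{Unknown costs.} \citet{wz} observe that one contract cannot screen at all finite costs of information. Here the bound $K$ is needed only to bound realized payments. In the proof of Theorem~\ref{thm:main}, set $\lambda=2/(g-\kappa^2)$, keep the formula for $f$, and let Bob choose any $s\ge1$. The charlatan's calculation does not involve $s$, and an expert can choose $s$ above his cost. When $a-b>\rho^2$, a single menu therefore strongly screens at all finite costs. Its largest payments are unbounded but rare, and no type's expected payment exceeds $\lambda(M+1)$.

\paragraph{Timing and scope.} Bob must choose an offer before he experiments, as in \citet{wz}. If he could run a free experiment first, he would face the menu as a non-learner and take a buyout. Theorem~\ref{thm:main} does not decide the range $\rho^2\le a\le b+\rho^2$, which is a single point when $b=0$. The coin example shows that strong screening can fail throughout that range. We also make no claim that the cost function $\Phi$ can be computed efficiently.

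\section{Conclusion}

To verify that an adviser can learn, a principal must first pay him for what he already knows. With bounded payments, she can do so up to an error equal to the long-run regret of the class of models. Abilities above the square of that error can be distinguished from no ability under every belief, and abilities below it cannot. The ability to learn from private experiments is thus testable at every level in exactly those environments where an ignorant forecaster can eventually match the best model by watching public answers.

\begin{thebibliography}{99}

\bibitem[Al-Najjar et~al.(2010)]{assw}
Al-Najjar, N.~I., A.~Sandroni, R.~Smorodinsky, and J.~Weinstein. 2010. ``Testing Theories with Learnable and Predictive Representations.'' \emph{Journal of Economic Theory} 145: 2203--2217.

\bibitem[Alon et~al.(2021)]{alon}
Alon, N., O.~Ben-Eliezer, Y.~Dagan, S.~Moran, M.~Naor, and E.~Yogev. 2021. ``Adversarial Laws of Large Numbers and Optimal Regret in Online Classification.'' \emph{ACM Symposium on Theory of Computing}. arXiv:2101.09054.

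\bibitem[Babaioff et~al.(2011)]{bblr}
Babaioff, M., L.~Blumrosen, N.~S. Lambert, and O.~Reingold. 2011. ``Only Valuable Experts Can Be Valued.'' \emph{ACM Conference on Electronic Commerce}, 221--222.

\bibitem[Bartle et~al.(1955)]{bds}
Bartle, R.~G., N.~Dunford, and J.~Schwartz. 1955. ``Weak Compactness and Vector Measures.'' \emph{Canadian Journal of Mathematics} 7: 289--305.

\bibitem[Chambers and Lambert(2021)]{cl}
Chambers, C.~P., and N.~S. Lambert. 2021. ``Dynamic Belief Elicitation.'' \emph{Econometrica} 89: 375--414.

\bibitem[Chen and Vaughan(2010)]{cv}
Chen, Y., and J.~W. Vaughan. 2010. ``A New Understanding of Prediction Markets via No-Regret Learning.'' \emph{ACM Conference on Electronic Commerce}. arXiv:1003.0034.

\bibitem[Chen and Yu(2021)]{cy}
Chen, Y., and F.-Y. Yu. 2021. ``Optimal Scoring Rule Design.'' arXiv:2107.07420.

\bibitem[Deb et~al.(2018)]{dps}
Deb, R., M.~M. Pai, and M.~Said. 2018. ``Evaluating Strategic Forecasters.'' \emph{American Economic Review} 108: 3057--3103.

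\bibitem[Enflo(1972)]{enflo}
Enflo, P. 1972. ``Banach Spaces Which Can Be Given an Equivalent Uniformly Convex Norm.'' \emph{Israel Journal of Mathematics} 13: 281--288.

\bibitem[Foster et~al.(2018)]{frs}
Foster, D.~J., A.~Rakhlin, and K.~Sridharan. 2018. ``Online Learning: Sufficient Statistics and the Burkholder Method.'' \emph{Conference on Learning Theory}.

\bibitem[Foster and Vohra(1998)]{fv}
Foster, D.~P., and R.~V. Vohra. 1998. ``Asymptotic Calibration.'' \emph{Biometrika} 85: 379--390.

\bibitem[Gatmiry et~al.(2024)]{gsj}
Gatmiry, K., J.~Schneider, and S.~Jegelka. 2024. ``Computing Optimal Regularizers for Online Linear Optimization.'' arXiv:2410.17336.

\bibitem[Grelier and Raja(2021)]{gr}
Grelier, G., and M.~Raja. 2021. ``On Uniformly Convex Functions.'' arXiv:2102.03086.

\bibitem[Li et~al.(2022)]{lhsw}
Li, Y., J.~D. Hartline, L.~Shan, and Y.~Wu. 2022. ``Optimization of Scoring Rules.'' \emph{ACM Conference on Economics and Computation}.

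\bibitem[Littlestone(1988)]{littlestone}
Littlestone, N. 1988. ``Learning Quickly When Irrelevant Attributes Abound: A New Linear-Threshold Algorithm.'' \emph{Machine Learning} 2: 285--318.

\bibitem[Morris and Strack(2019)]{ms}
Morris, S., and P.~Strack. 2019. ``The Wald Problem and the Relation of Sequential Sampling and Ex-Ante Information Costs.'' Working paper.

\bibitem[Olszewski and Sandroni(2007)]{os07}
Olszewski, W., and A.~Sandroni. 2007. ``Contracts and Uncertainty.'' \emph{Theoretical Economics} 2: 1--13.

\bibitem[Olszewski and Sandroni(2011)]{os11}
Olszewski, W., and A.~Sandroni. 2011. ``Falsifiability.'' \emph{American Economic Review} 101: 788--818.

\bibitem[Pisier(1975)]{pisier}
Pisier, G. 1975. ``Martingales with Values in Uniformly Convex Spaces.'' \emph{Israel Journal of Mathematics} 20: 326--350.

\bibitem[Pomatto(2021)]{pomatto}
Pomatto, L. 2021. ``Testable Forecasts.'' \emph{Theoretical Economics} 16: 129--160.

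\bibitem[Rahman(2024)]{rahman}
Rahman, D. 2024. ``Detecting Profitable Deviations.'' \emph{Journal of Mathematical Economics}.

\bibitem[Rakhlin et~al.(2015)]{rst}
Rakhlin, A., K.~Sridharan, and A.~Tewari. 2015. ``Online Learning via Sequential Complexities.'' \emph{Journal of Machine Learning Research} 16: 155--186.

\bibitem[Rochet(1987)]{rochet}
Rochet, J.-C. 1987. ``A Necessary and Sufficient Condition for Rationalizability in a Quasi-Linear Context.'' \emph{Journal of Mathematical Economics} 16: 191--200.

\bibitem[Srebro et~al.(2011)]{sst}
Srebro, N., K.~Sridharan, and A.~Tewari. 2011. ``On the Universality of Online Mirror Descent.'' \emph{Advances in Neural Information Processing Systems} 24.

\bibitem[Whitmeyer and Zhang(2026)]{wz}
Whitmeyer, M., and K.~Zhang. 2026. ``Testing Experts Who Can Learn.'' arXiv:2303.15723, first version 2023.

\bibitem[Zou(2026)]{zou}
Zou, D. 2026. ``Brave New Data: Pricing Expertise and Discovery.'' arXiv:2611.07278.

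\end{thebibliography}

\end{document}
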